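# Identifiability of Generic Bandlimited Fields from Samples at Unknown Locations with an Arbitrary Known Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandlimited field on the $m$-dimensional torus is sampled by sensors that report a value but no location. The locations are independent draws from a known distribution. Mallick and Kumar showed that an asymmetric distribution on a finite grid permits reconstruction, and left continuous distributions open.

This work shows that, for *every* sensor density, symmetry is the only obstruction for a generic field. Let the bandwidth be $b\ge2$, or any $b\ge 1$ if $m=1$. Outside a proper algebraic set of fields, the distribution of one reading determines the field up to those rigid motions that preserve the density. No smoothness or positivity of the density is needed. In one dimension, the result holds for every distribution with infinite support, except the uniform distribution mixed with a single atom. Under known additive noise with finite moments of all orders, each generic field is estimated, up to the same symmetries, with mean-squared error $O(1/n)$.

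## I. Introduction

Localizing a large number of cheap sensors is costly. An alternative is to scatter them according to a known distribution $\mu$ and collect only their readings. With unlimited oversampling, the receiver then learns the distribution of $g(X)$, where $g$ is the field and $X\sim\mu$. The basic question is which distributions $\mu$ allow $g$ to be recovered.

If a shift or a flip preserves $\mu$, then applying it to the field leaves the readings statistically unchanged. Mallick and Kumar [1] therefore proposed asymmetric deployments. They analyzed sensors confined to $2b+1$ grid points, where readings can be matched to locations by their frequencies. Asymmetric continuous distributions were posed as an open problem [1, Secs. II-B and V]. In that case each value comes from several locations, and these locations depend on the unknown field.

The *main result* of this work is that asymmetry is also sufficient (Theorem 3.1). For $b\ge2$, in any dimension, a density identifies almost every field if and only if no nontrivial rigid motion preserves it. In one dimension this also holds for $b=1$. For example, the density proportional to $x^2$ on one period, which is the continuum limit of the optimal grid law in [1], identifies almost every field of any given bandwidth.

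The key idea is as follows. The function $g\mapsto\mathbb E e^{tg(X)}$ satisfies second-order differential equations in the Fourier coefficients of $g$. The leading part of every such equation vanishes at all *complex* critical points of a generic $g$, however rough $\mu$ is. Two indistinguishable fields must therefore share a finite configuration of points, and this forces them to differ by a rigid motion.

*Prior art:* Kumar [2] found the shift and flip ambiguities of uniform deployment, and obtained reconstruction when the order of the samples is known [2], [3]. The closest positive result is due to Waksman [4]. He showed that an analytic function on an interval, with distinct nondegenerate critical values and a condition at the endpoints, is determined up to shift and flip by its value distribution under Lebesgue measure. For the uniform measure on a torus, the problem is related to recovering a lattice walk from its return probabilities [5]. The model is also a case of unlinked linear regression. There, asymptotic normality is known assuming identifiability [6], and identifiability results mainly concern independent covariates [7]. Here the covariates are Fourier features of one random point, and its density is arbitrary.

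Several methods are borrowed. Differentiating a local correspondence is the strategy of generic Torelli theorems [8], [9]. Lemma 3.6 is an analogue of the symmetrizer lemma [8] and of arguments for algebraic geometry codes [10]. Monodromy was applied to moment problems in [11], and the reduction to finitely many moments follows [12].

*Notation:* Space is $\mathbb T=(\mathbb R/2\pi\mathbb Z)^m$, and $z_i=e^{jx_i}$ with $j=\sqrt{-1}$. Complex locations form $\mathbb T_{\mathbb C}\cong(\mathbb C^*)^m$. Evaluation at $x$ is the functional $\gamma(x)$. The set of critical points of $g$ in $\mathbb T_{\mathbb C}$ is $\operatorname{Crit}(g)$. For a subvariety $\Gamma$, the set of critical points of $g$ restricted to its smooth part is $\operatorname{Crit}(g|_\Gamma)$. A Nash map is an analytic semialgebraic map.

*Organization:* Section II gives the model and the background results. Section III proves the identification theorem. Section IV treats noise, and Section V concludes.

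## II. System model, obstructions, and related results

### A. Spatial field model

Let $V_k$ be the complex span of the monomials $z^\nu$ with $\nu\in\{-k,\dots,k\}^m$. The field belongs to the space $V$ of real-valued members of $V_b$, where $b\ge1$ is known. A property holds for *generic* $g$ if it holds outside the zero set of a nonzero polynomial on $V$. It then holds almost surely whenever the real Fourier coefficients have a joint density.

### B. Sensor deployment model

The locations are i.i.d. with a known law $\mu$. Call $\mu$ *spread* if no nonzero trigonometric polynomial vanishes on its support. Every law with a density is spread. For $m=1$, being spread means having infinite support.

Write $g\sim h$ if $g(X)$ and $h(X)$ have the same distribution. A *rigid motion* is a map $\sigma(x)=S(x+\tau)$ with $S$ a signed permutation matrix. Let $\operatorname{Sym}(\mu)$ be the compact group of rigid motions preserving $\mu$. Clearly $g\circ\sigma\sim g$ for $\sigma\in\operatorname{Sym}(\mu)$.

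### C. Difficulties in field reconstruction

Three examples explain the restrictions in the main theorem.

**Example 2.1 (Special fields).** The density proportional to $3+\cos x+\sin3x$ has no symmetry. However, $2X$ is uniform, so all shifts of $\cos2x$ are equivalent. Genericity cannot be dropped.

**Example 2.2 (One atom).** Let $m=1$ and $b\ge2$, and let $\mu$ be a proper mixture of the uniform law and an atom at $0$. A generic $g$ has a point $\tau\ne0$ with $g(\tau)=g(0)$. Then $g(\cdot+\tau)\sim g$, although this shift equals neither $g(x)$ nor $g(-x)$.

**Example 2.3 (Lowest bandwidth in the plane).** Let $m=2$ and $b=1$, with $\mu$ uniform. Write $g=p(z_1)+\operatorname{Re}(q(z_1)z_2)$. The law of $g(X)$ depends only on $p$ and $|q|$. As in phase retrieval, a factor $z_1-r$ of $q$ may be replaced by $1-\bar rz_1$. Generically this changes the set of moduli of the corner Fourier coefficients, which no rigid motion does.

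### D. Facts about critical points

Regard $V_b$ as the space of sections of $\mathcal O(2b,\dots,2b)$ on $P=(\mathbb P^1)^m$. The constant field $1$ vanishes exactly on the boundary $P\setminus\mathbb T_{\mathbb C}$. The following standard facts will be used.

**(F1)** In this embedding, the ideal of $P$ is generated by the space $I$ of symmetric tensors $Q=\sum c_{ik}v_i\otimes v_k$ with $\sum c_{ik}v_iv_k=0$. Hence a functional $\lambda$ with $\lambda(1)=1$ and $Q(\lambda,\lambda)=0$ for all $Q\in I$ is an evaluation at a point of $\mathbb T_{\mathbb C}$. A functional $\theta$ with $\theta(1)=0$ and $Q(\gamma(x),\theta)=0$ for all $Q\in I$ is a directional derivative at $x$.

**(F2)** For generic $g$, the sections $\partial_1g,\dots,\partial_mg$ have no common zero on the boundary. They meet transversally in $N=m!(2b)^m$ points. If $b\ge2$, first-order jets at two distinct points of $P$ can be prescribed independently. The variety of fields with two distinct marked critical points is then irreducible. So monodromy is doubly transitive on critical points, and generic critical values are distinct.

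**(F3)** Let $m\ge2$, let $g$ be generic, and put $Z=\operatorname{Crit}(g)$. Suppose $0\le d_i<4b$ for all $i$. A section of $\mathcal O(d_1,\dots,d_m)$ vanishing on $Z$ is *uniquely* $\sum p_i\partial_ig$, with the $p_i$ sections of $\mathcal O(d_1-2b,\dots,d_m-2b)$. Also, $V_{(m-1)b}|_Z$ has codimension $(2b-1)^m$ in $\mathbb C^Z$. Both statements follow from the Koszul resolution, because a line bundle on $P$ with all degrees negative has cohomology only in degree $m$.

**(F4)** In the same setting, let $H_g=\det\operatorname{Hess}g$. The Euler–Jacobi formula [13] gives $\sum_{x\in Z}F(x)/H_g(x)=0$ for $F\in V_{mb-1}$. Counting dimensions with (F3) gives
$$\big(V_{(m-1)b}|_Z\big)^\perp=H_g^{-1}V_{b-1}|_Z \tag{1}$$
for the standard bilinear form on $\mathbb C^Z$.

## III. Field identification

**Theorem 3.1.** *Let $\mu$ be spread, and assume $m=1$ or $b\ge2$. For generic $g\in V$, the following hold for every $h\in V$.*

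*(a) If $h\sim g$, then $h=g\circ\sigma$ for a rigid motion $\sigma$.*

*(b) Suppose that $\mu$ has a density, or that $m=1$ and $\mu$ is not a proper mixture of the uniform law and one atom. Then $h\sim g$ if and only if $h=g\circ\sigma$ for some $\sigma\in\operatorname{Sym}(\mu)$.*

Part (a) is proved in Sections III-A to III-C, and part (b) in Section III-D.

### A. What equivalent fields have in common

Each moment $M_k(g)=\int g^k\,d\mu$ is a polynomial in $g$. Bounded random variables are determined by their moments. By the Hilbert basis theorem, there is thus $K\ge2$ such that $M=(M_1,\dots,M_K)$ satisfies $M(g)=M(h)$ exactly when $g\sim h$.

**Lemma 3.2.** *For generic $g_0$ and every $h_0\sim g_0$, there is a Nash diffeomorphism $T$ between neighborhoods of $g_0$ and $h_0$ with $T(g_0)=h_0$ and $T(g)\sim g$. Its derivative $A=DT(g)$ satisfies $A1=1$ and $Ag=T(g)$.*

*Proof:* Let $r$ be the maximal rank of $M$ on the ellipsoid $\mathcal S=\{M_1=0,\ M_2=1\}$. Apply semialgebraic stratification and Sard's theorem [14]. Outside a closed semialgebraic set of dimension less than $r$, the image $M(\mathcal S)$ is a Nash $r$-manifold and $M|_{\mathcal S}$ has rank $r$ along entire fibers. The preimage of the excluded set has empty interior, so it lies in a proper algebraic subset.

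Near any two points of a remaining fiber, $M|_{\mathcal S}$ is a submersion onto the same manifold. The local normal form of a submersion gives $T$ on $\mathcal S$. Extend it by $T(c+sg)=c+sT(g)$ for $s>0$. ♣

From now on $h=T(g)$. The groups in Theorem 3.1 are compact, so it suffices to prove its conclusions for a dense set of $g$ near $g_0$. In particular, *both $g$ and $h$ may be assumed generic*.

**Lemma 3.3.** *Fix finitely many real distributions $\omega_i,\eta_k$ on $\mathbb T$. Let $g$ be generic, and suppose that real numbers $c_i,d_k$ satisfy*
$$\Big\langle t\sum c_i\omega_i+\sum d_k\eta_k,\ e^{tg}\Big\rangle=0\quad\text{for all }t.$$
*Then there are real trigonometric polynomials $a_i$ with $\sum a_i\omega_i=0$ and $a_i=c_i$ on $\operatorname{Crit}(g)$.*

*Proof:* Expanding in $t$ gives a linear system in $(c,d)$ with coefficients polynomial in $g$. At generic $g$, its solutions are spanned by the values of polynomial solutions $(c(g),d(g))$. By homogeneity, it suffices to treat a solution with $c$ homogeneous of degree $r$ and $d$ homogeneous of degree $r-1$.

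Taking $t=1$ shows that
$$\sum_i\langle\omega_i,(c_i(\partial)\Psi)\circ\gamma\rangle+\sum_k\langle\eta_k,(d_k(\partial)\Psi)\circ\gamma\rangle=0 \tag{2}$$
for all exponentials $\Psi(\lambda)=e^{\lambda(g)}$ on $V^*$. So (2) holds for polynomials, and by approximation for all smooth $\Psi$.

Define
$$g_x(y)=g(y)-\sum_i\partial_ig(x)\sin(y_i-x_i).$$
This field is critical at $x$. As a covector on $V^*$, it is therefore conormal to the embedded torus $\gamma(\mathbb T)$ at $\gamma(x)$. Using a tubular neighborhood, choose a smooth $F$ with $F=0$ and $dF=g_x$ at each $\gamma(x)$.

Substitute $\Psi=F^r\psi$ in (2). Only the terms in which $r$ derivatives fall on $F^r$ survive. Since $\psi$ is arbitrary, $\sum c_i(g_x)\omega_i=0$. Take $a_i(x)=c_i(g_x)$, and note that $g_x=g$ at every complex critical point. ♣

A *relation at $g$* is a pair of real trigonometric polynomials $(f,v)\in V_{2b}\times V_b$ such that $\int(tf+v)e^{tg}d\mu=0$ for all $t$. Let $\mathcal Z_g\subset\mathbb T_{\mathbb C}$ be the common zero set of all $f$ occurring in relations at $g$.

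**Lemma 3.4.** *For generic $g$:*

*(i) $\operatorname{Crit}(g)\subset\mathcal Z_g$.*

*(ii) Suppose a directional derivative $\partial_w\mu$ is supported on a proper algebraic set. If $\Gamma$ is a fixed hypersurface component of the Zariski closure of its support, then $\operatorname{Crit}(g|_\Gamma)\subset\mathcal Z_g$.*

*(iii) For each $x\in\mathcal Z_g$ there is $u\in\mathbb T_{\mathbb C}$ with*
$$(Av)(u)=v(x)\quad\text{for all }v\in V. \tag{3}$$
*Likewise, for each $u\in\mathcal Z_h$ there is $x\in\mathbb T_{\mathbb C}$ satisfying (3).*

*Proof:* (i) Apply Lemma 3.3 with $\omega_i=f_i\mu$ and $\eta_k=v_k\mu$, where $f_i$ and $v_k$ are real bases of $V_{2b}$ and $V_b$. Since $\mu$ is spread, $\sum a_if_i\mu=0$ forces $\sum a_if_i\equiv0$. Evaluate this identity at a critical point.

(ii) Consider a homogeneous polynomial family of relations $(f_g,v_g)$, as in the preceding proof. Equation (2) is a linear differential equation for $\gamma_*\mu$. Its principal symbol at $(\gamma(x),g)$ is a nonzero constant times $f_g(x)$. The wavefront set of a solution lies in the zero set of the principal symbol [15, Thm. 8.3.1]. In local coordinates $\gamma_*\mu=\mu\otimes\delta$. Hence $f_g(x)=0$ whenever $(x,dg(x))\in\operatorname{WF}(\mu)$.

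A distribution supported on a smooth hypersurface has the conormal directions in its wavefront set at each point of its support. Indeed, its localized Fourier transform is polynomial in the normal variable. Apply this to $\partial_w\mu$ and use $\operatorname{WF}(\partial_w\mu)\subset\operatorname{WF}(\mu)$. Then $f_g(x)$ vanishes on a Zariski dense subset of the vector bundle $\{(x,g):x\in\operatorname{Crit}(g|_\Gamma)\}$, and hence on all of it.

(iii) The function $L(g)=\int e^{tg}d\mu$ satisfies $Q(\partial)L=0$ for $Q\in I$. Also $L=L\circ T^{-1}$. For real $Q$, the chain rule therefore gives a relation at $g$ with
$$f=\sum c_{ik}(A^{-1}v_i)(A^{-1}v_k). \tag{4}$$
If $x\in\mathcal Z_g$, then (F1) shows that $v\mapsto(A^{-1}v)(x)$ is an evaluation. The second statement follows by exchanging $T$ and $T^{-1}$. ♣

Equation (3) gives $h(u)=g(x)$. Since $A$ is real, $u$ is real when $x$ is real. Apply this to the maximizers and minimizers of both fields to obtain
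$$\max_{\mathbb T}g=\max_{\mathbb T}h,\qquad\min_{\mathbb T}g=\min_{\mathbb T}h. \tag{5}$$
This holds even if no sensor can fall near these extrema.

### B. Fields in two or more dimensions

Assume $m\ge2$ and $b\ge2$. List $Z=\operatorname{Crit}(g)$ as $x^1,\dots,x^N$, with $x^1$ the real maximizer. Let $u^1,\dots,u^N$ be the distinct points given by (3).

**Lemma 3.5.** *The points $u^1,\dots,u^N$ are exactly the critical points of $h$.*

*Proof:* Each $u^c$ is an algebraic function of $h$. Differentiating $h(u^c)=g(x^c)$ and using (3) gives $dh(u^c)\circ Du^c=0$. Thus $u^c\in\operatorname{Crit}(h|_\Gamma)$, where $\Gamma$ is the Zariski closure of the range of $u^c$. So each $u^c$ is critical either for $h$ or for its restriction to one of finitely many fixed proper subvarieties $\Gamma$. By (5), $u^1$ is critical for $h$.

*Step 1: A loop that exchanges two critical points.* Let $\Delta\subset V_b$ be the closure of the set of fields with a degenerate critical point. It is irreducible, being swept out by the linear spaces
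$$\{h:\ dh(x)=0,\ \operatorname{Hess}h(x)w=0\},\qquad x\in\mathbb T_{\mathbb C},\ w\ne0.$$
Such a space contains all sections vanishing to order three at $x$. Since $2b\ge4$, these realize every first-order jet at any other point of $P$. They also realize every second-order jet at points differing from $x$ in at least two coordinates.

Counting conditions shows that a general member has no common zero of its derivatives on the boundary, no other critical point on the coordinate lines through $x$, and no degenerate critical point elsewhere. At $x$, its Hessian has corank one and its third derivative along $w$ is nonzero. Hence $\Delta$ is a hypersurface with tangent hyperplane $\{v:dv(x)w=0\}$ at a general point. A small loop around $\Delta$ exchanges two critical points and fixes the others.

*Step 2: This loop fixes $\operatorname{Crit}(h|_\Gamma)$ for each proper $\Gamma$.* The spaces $S_u=\{v:dv(u)|_{T_u\Gamma}=0\}$ extend to a subbundle of the trivial bundle $V_b$ over a smooth projective model $\pi:\widetilde\Gamma\to\overline\Gamma\subset P$. By continuity, $S_u$ contains every section whose first-order jet vanishes at $\pi(u)$. The total space is smooth, has the dimension of $V_b$, and maps properly to $V_b$.

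Suppose this map has a critical point over a general point of $\Delta$. By generic smoothness, at some such point the image of its differential contains the tangent hyperplane of $\Delta$. The two are then equal, and the image contains $S_u$. Thus $dv(x)w=0$ for every $v$ whose first-order jet vanishes at $\pi(u)$. But $x\notin\overline\Gamma$ for a general member of $\Delta$, so this contradicts (F2). The map is therefore an unramified covering near a general point of $\Delta$, as claimed.

*Step 3: Conclusion.* Suppose $u'\in\operatorname{Crit}(h)$ is not among the $u^c$. By double transitivity, a conjugate of the loop exchanges $u^1$ with $u'$ and fixes $u^2,\dots,u^N$.

Since $V_b\subset V_{mb-1}$, (F4) and (3) place $\gamma(u^1)$ in the span of $\gamma(u^2),\dots,\gamma(u^N)$. By analytic continuation, $\gamma(u')$ lies in this span too. Hence every $A\partial_ig$ vanishes at $u'$.

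By Lemma 3.4, $u'$ corresponds under (3) to some $x'$. Every $\partial_ig$ then vanishes at $x'$. So $x'=x^c$ and $u'=u^c$ for some $c$, a contradiction. Both sets have $N$ points, so they are equal. ♣

**Lemma 3.6.** *Let $1\le k\le b$. If $f\in\mathbb C^Z$ satisfies $fV_k|_Z\subset V_b|_Z$, then $f\in V_{b-k}|_Z$.*

*Proof:* For $\nu\in\{-k,\dots,k\}^m$, choose $a_\nu\in V_b$ equal to $fz^\nu$ on $Z$. For each edge from $\nu$ to $\nu+e_i$ in this box, (F3) gives
$$z_ia_\nu-a_{\nu+e_i}=(p_{\nu,i}z_i-q_{\nu,i})\cdot\nabla g,\qquad p_{\nu,i},q_{\nu,i}\in\mathbb C^m.$$
For $i\ne l$, expand $z_iz_la_\nu-a_{\nu+e_i+e_l}$ along the two sides of a square. Uniqueness in (F3) gives
$$p_{\nu,i}=p_{\nu,l},\qquad q_{\nu,i}=p_{\nu+e_i,l},\qquad q_{\nu+e_i,l}=q_{\nu+e_l,i}.$$
Label the tail of each edge by its $p$ and the head by its $q$. These identities say that perpendicular edges carry the same label at a common vertex. Since $m\ge2$, all edges at $\nu$ carry one label $r_\nu$.

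After replacing $a_\nu$ by $a_\nu-r_\nu\cdot\nabla g$, the identity $a_\nu=z^\nu a_0$ holds exactly. All these products lie in $V_b$, so $a_0\in V_{b-k}$. ♣

*Proof of Theorem 3.1(a) for $m\ge2$:* Identify $Z$ with $Z'=\operatorname{Crit}(h)$ by $x^c\mapsto u^c$. By (3), $V_b|_Z=V_b|_{Z'}$. Take $(m-1)$-fold products and apply (1) to get
$$H_g^{-1}V_{b-1}|_Z=H_h^{-1}V_{b-1}|_{Z'}.$$
Lemma 3.6 computes the functions that multiply this space into $V_b|_Z$, and gives $H_gV_1|_Z=H_hV_1|_{Z'}$. Restriction is injective on $V_1$ by (F3). Hence $V_1$ has a basis $(a_\nu)$ with $a_\nu(x^c)=\lambda_cz^\nu(u^c)$, where $\lambda_c\ne0$.

Fix $i$ and form the two-row matrix with columns $(a_\nu,a_{\nu+e_i})$. It has at least three columns, and its minors lie in $V_2$ and vanish on $Z$. If $b>2$, they are zero by (F3). If $b=2$, they are constant combinations of the $\partial_lg$. For three columns with top entries $a,a',a''$, their minors satisfy
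$$aD_{23}-a'D_{13}+a''D_{12}=0. \tag{6}$$
Uniqueness in (F3) and the independence of $a,a',a''$ again force the minors to vanish.

Thus $a_\nu=a_0\varphi^\nu$ for rational functions $\varphi_1,\dots,\varphi_m$. The invertible linear map $z^\nu\mapsto a_\nu$ therefore preserves $P$ in its embedding by $V_1$. It induces an automorphism $\sigma$ of $P$ with $\sigma(x^c)=u^c$.

Every automorphism of $P$ preserves $\mathcal O(2b,\dots,2b)$. So $v\circ\sigma=Bv/B1$ for an invertible linear map $B$ on $V_b$. By (3), $BAv=(B1)v$ on $Z$. Lemma 3.6 shows that $B1$ is constant on $Z$, and the constant can be scaled to $1$. By (F3),
$$B1=1+\beta\cdot\nabla g,\qquad Bh=g+\alpha\cdot\nabla g$$
for some $\alpha,\beta\in\mathbb C^m$.

The quotient $Bh/B1$ is critical at each $x^c$, so $\operatorname{Hess}g(x^c)(\alpha-g(x^c)\beta)=0$. Two distinct critical values give $\alpha=\beta=0$. Hence $h\circ\sigma=g$, and $\sigma$ preserves the boundary. Its coordinates are therefore $c_iz_{\pi(i)}^{\pm1}$ for a permutation $\pi$. Both fields are real with nonzero Fourier coefficients, so $|c_i|=1$. Thus $\sigma$ is a rigid motion. ♣

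### C. Fields in one dimension

*Proof of Theorem 3.1(a) for $m=1$:* If $b=1$, then (5) shows that $h$ is a shift of $g$. Assume $b\ge2$. The proof depends on whether $\mu$ satisfies an equation
$$a\mu'=c\mu \tag{7}$$
with real trigonometric polynomials $a\not\equiv0$ and $c$.

*Case 1: No such equation holds.* By Lemma 3.4(i), each relation $(f,v)$ has $f=g'\ell$ with $\ell\in V$. Integration by parts gives
$$\langle(v-\ell')\mu-\ell\mu',\ e^{tg}\rangle=0.$$
Lemma 3.3 now produces $a\mu'=c\mu$ with $a=\ell$ on $\operatorname{Crit}(g)$. Since $a\equiv0$, the polynomial $\ell$ is a constant multiple of $g'$.

Put $a_k=A^{-1}z^k$. By (4), all minors of the matrix with columns $(a_k,a_{k+1})$ are constant multiples of $g'^2$. By (6), they vanish. Since $a_0=1$, it follows that $a_k=a_1^k$ for $|k|\le b$. Hence $a_1=\zeta z^{\pm1}$, and $|\zeta|=1$ because $A$ is real. So $A$ is composition with a rigid motion, and $h=Ag$.

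*Case 2: Equation (7) holds.* Fix one such equation, and let $\Sigma$ be the zero set of $a$ in $\mathbb T_{\mathbb C}$. On each arc of $\mathbb T\setminus\Sigma$, the law $\mu$ has a density that is a constant multiple of a nonvanishing solution $p$ of $ap'=cp$. At least one constant is nonzero. The solution continues along every path avoiding $\Sigma$. By genericity, the critical values of $g$ and its values on $\Sigma$ are all distinct, and likewise for $h$. Let $\mathcal B$ be the set of all these values.

Over $\mathbb C\setminus\mathcal B$, the map $g$ has $2b$ local inverses $x_i(y)$, called sheets. Its monodromy group is $S_{2b}$, being transitive and generated by transpositions. Put
$$\phi_i(y)=p(x_i(y))/g'(x_i(y)),$$
which is defined up to a constant. Define $\psi_k$ from $h$ in the same way.

Loops permute the lines $\mathbb C\phi_i$. A simple loop about a critical value exchanges two suitably normalized $\phi_i$ and fixes the others. The lines are distinct: along a suitable path to a critical value, $\phi_i$ blows up while a prescribed other $\phi_k$ stays bounded.

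It suffices to prove that the two coverings are isomorphic. In that case $h\circ\sigma=g$ for a Möbius map $\sigma$ preserving $\{0,\infty\}$. As in Section III-B, reality makes $\sigma$ a rigid motion.

On each interval of $\mathbb R\setminus\mathcal B$, the common density of $g(X)$ and $h(X)$ is a linear combination of the $\phi_i$, and also of the $\psi_k$. Let $E$ be the span of all continuations of these density pieces. Let $G$ be the monodromy group acting on $E$.

Just below the maximum of $g$ on the support of the density of $\mu$, the piece is nonzero and involves at most two $\phi_i$. Exchange one of them with an absent index and subtract. This gives $\delta=\phi_i-\phi_k\in E$, negated by a simple loop. By conjugation, every pair of indices supports such an element.

Suppose a loop $\kappa$ acts trivially on $E$, so that $\kappa\delta=\delta$. If $\kappa\{i,k\}$ were disjoint from $\{i,k\}$, the loop negating $\delta$ would fix $\kappa\delta$. If the two pairs shared one index, exchanging the unshared index of $\delta$ with a fourth index would move $\delta$ and fix $\kappa\delta$. Both are impossible. So $\kappa$ preserves all pairs and fixes every sheet.

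The two coverings therefore define surjections $\rho_g,\rho_h:G\to S_{2b}$. Loops that fix every sheet act diagonally on the $\phi_i$, so $\ker\rho_g$ is abelian. Its image under $\rho_h$ is an abelian normal subgroup of $S_{2b}$. This image is trivial, unless $b=2$ and it is the Klein four-group.

If it is trivial, then $\rho_h$ and $\rho_g$ differ by an automorphism of $S_{2b}$. By (5), a loop about the common maximum is a transposition for both. The automorphism is therefore inner, and the coverings are isomorphic.

Suppose the image is the Klein group. Then $\operatorname{sign}\rho_h$ factors through $\rho_g$, so it equals $\operatorname{sign}\rho_g$. Thus $g$ and $h$ have the same critical values. For $s\in\Sigma$, consider two kinds of elements of $E$:

- the change in an element of $E$ after a circuit about $g(s)$;
- for real $s$, the difference of the two density pieces adjacent to $g(s)$, one being continued by a half-turn.

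Each is a multiple of a single $\phi_i$. It is also a multiple of a single $\psi_k$, since $g(s)$ is not a critical value of $h$. If one is nonzero, these two sheets have the same stabilizer, and the coverings are isomorphic.

If all are zero, then $p$ has no monodromy about $\Sigma$, and the densities on adjacent arcs continue one another. So $p$ has no monodromy around the circle either, and it is single-valued. This makes $\ker\rho_g$ trivial, a contradiction. ♣

### D. From rigid motions to symmetries of the deployment

The rigid motion in part (a) may depend on $g$, as Example 2.2 shows. This dependence is controlled by a counting lemma.

Let $\Theta\subset V_b^*$ be a subspace. Call $x$ an *endpoint* of $\Theta$ if $\Theta$ contains a nonzero difference $\gamma(x')-\gamma(x)$ or a nonzero directional derivative at $x$. The *rank* of a set of points is the number of independent conditions it imposes on polynomials of degree at most $2b-1$ in each $z_i$. Rank is invariant under translation.

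**Lemma 3.7.** *The endpoints of $\Theta$ have rank at most $2\dim\Theta$.*

*Proof:* To $\theta\in\Theta$, associate the space of functionals
$$p\mapsto\theta\big((z_1\cdots z_m)^{-b}pq\big),$$
where $p$ has degree at most $2b-1$ and $q$ has degree at most one in each variable. For a difference or derivative at $x$, this space has dimension at most two and contains evaluation at $x$. Choose a maximal independent family of differences and derivatives in $\Theta$. The sum of their associated spaces contains evaluation at every endpoint. ♣

*Proof of Theorem 3.1(b):* First let $m=b=1$. Write $g=c+r\cos(x-s)$ and $h=c+r\cos(x-s')$. Chebyshev polynomials give $\mathbb E\cos k(X-s)=\mathbb E\cos k(X-s')$ for all $k\ge1$. If $\mathbb Ee^{jkX}$ is nonzero with argument $\vartheta_k$, then
$$k(s-s')\equiv0\quad\text{or}\quad k(s+s')\equiv2\vartheta_k\pmod{2\pi}.$$
Both alternatives can occur, for any two indices, only for countably many $s$. Otherwise one alternative holds for all these $k$. The corresponding shift or reflection then preserves $\mu$ and carries $g$ to $h$. This covers a dense set of $g$, as required.

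Now let $b\ge2$. By part (a) and semialgebraic selection, locally on a dense open set $h(x)=g(S(x+\tau(g)))$, where $S$ is fixed and $\tau$ is analytic of constant rank $k\le m$. Rename $g\circ S$ as $g$, and put $\widetilde\mu=(S^{-1})_*\mu$. Then
$$h=g(\cdot+\tau(g)),\qquad\langle\mu,e^{th}\rangle=\langle\widetilde\mu,e^{tg}\rangle. \tag{8}$$

Let $\mathcal W$ be the image of $D\tau$, which is locally constant along level sets of $\tau$. It suffices to prove that
$$\partial_w\mu=0\quad\text{for all }w\in\mathcal W. \tag{9}$$
Indeed, the translate of $\mu$ by $\tau(g)$ is then locally independent of $g$. By (8) and analyticity, it has the same integrals of all $e^g$, $g\in V$, as $\widetilde\mu$. The two measures are therefore equal, so the rigid motion preserves $\mu$.

Let $\Theta$ be the complex annihilator of $\ker D\tau$. It has dimension $k$. Since $A1=1$, its members vanish on constants.

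Suppose $u$ is a nondegenerate critical point of $h|_\Gamma$, and put $x=u+\tau$. Along a level set of $\tau$, the derivative of $u$ in the direction $v$ is $-(\operatorname{Hess}h|_\Gamma)^{-1}\,dv(x)|_{T_u\Gamma}$. This gives the following observation.

$(*)$ *Either $\Theta$ contains a nonzero derivative at $x$, or $u$ sweeps out a Zariski dense subset of its component of $\Gamma$ as $g$ moves in the level set.*

*Step 1: $\partial_w\mu$ is supported on a proper algebraic set.* Apply $Q(\partial)$, for real $Q\in I$, to both sides of the second identity in (8). The right side gives zero, as do the terms in which $\tau$ is not differentiated. What remains is
$$\langle t\,\ell\cdot\nabla\mu+R\mu,\ e^{th}\rangle=0,\qquad \ell=-2\sum c_{il}\,v_i(\cdot+\tau)\,D\tau(v_l).$$
Here $R$ is a constant-coefficient operator of order at most two. Let $\mathfrak a$ be the module of trigonometric polynomial vector fields $a$ with $a\cdot\nabla\mu=0$, and let $\mathfrak a(u)$ be the space of their values at $u$. Lemma 3.3 gives $\ell(u)\in\mathfrak a(u)$ for every $u\in\operatorname{Crit}(h)$.

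The field $\sum_i\cos bx_i$ has a grid of nondegenerate critical points of rank $(2b)^m$. By semicontinuity, $\operatorname{Crit}(h)$ has rank at least $(2b)^m>2k$ for generic $h$. By Lemma 3.7, there is $u\in\operatorname{Crit}(h)$ such that $\Theta$ contains no nonzero derivative at $x=u+\tau$. This condition persists near $g$.

At this point, the vectors $\ell(u)$ span the complexification of $\mathcal W$. To see this, let a covector $\xi$ annihilate them. Then $Q(\gamma(x),\xi\circ D\tau)=0$ for all $Q\in I$. By (F1), $\xi\circ D\tau$ is a derivative at $x$, so it is zero.

By $(*)$, each fixed $w\in\mathcal W$ thus belongs to $\mathfrak a(u)$ for a Zariski dense set of $u$. It therefore lies in the span of $\mathfrak a$ over the rational functions. Clearing denominators gives $a\,\partial_w\mu=0$ for a nonzero scalar trigonometric polynomial $a$.

The directions $w$ with this last property form a vector space. So one fixed hypersurface contains all these supports, and $h$ may be assumed generic with respect to its finitely many components. If $u\in\operatorname{Crit}(h|_\Gamma)$ with $\Gamma$ as in Lemma 3.4(ii), then (3) and (8) give a point $x'$ with
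$$\gamma(x')-\gamma(x)=dh(u)\circ D\tau\in\Theta,\qquad g(x')=h(u), \tag{10}$$
where $x=u+\tau$. Suppose from now on that (9) fails for some $w$.

*Step 2: Contradiction for $m=1$.* The support of $\mu'$ is finite and nonempty. A single support point would make $\mu$ the excluded mixture, so there are two, say $u_1$ and $u_2$. Their differences in (10) are nonzero and proportional. Evaluations at up to four distinct points are independent on $V_b$, so $x_1'=u_2+\tau$. Then $h(u_1)=h(u_2)$, which is false for generic $h$.

*Step 3: Contradiction for $m\ge2$.* Here $\mu$ has a density. In the Zariski closure of $\operatorname{supp}\partial_w\mu$, let $\Gamma$ be the union of the hypersurface components to which $w$ is not everywhere tangent. This union is nonempty. Otherwise, by Sard's theorem, the support would locally project along $w$ to a closed null set. The density would be constant on almost every line in direction $w$, giving $\partial_w\mu=0$.

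For $u\in\operatorname{Crit}(h|_\Gamma)$, the covector $dh(u)$ is a nonzero conormal to $\Gamma$. If $dh(u)w$ vanishes identically along the level set, then $u$ stays in a proper subvariety of its component. By $(*)$, $u+\tau$ is then an endpoint of $\Theta$. Otherwise, (10) makes it an endpoint at a general point of the level set. Lemma 3.7 therefore bounds the rank of $\operatorname{Crit}(h|_\Gamma)$ by $2k$ at such a point.

On the other hand, a component of $\Gamma$ projects dominantly onto $m-1$ of the coordinates. Take a general translate of $\sum\cos bx_i$ in these coordinates. Its critical grid lifts to nondegenerate critical points on $\Gamma$. So the generic rank is at least $(2b)^{m-1}$. This exceeds $2k$ unless $m=k=b=2$.

In that case $\mathcal W=\mathbb R^2$, and $w$ may be taken to be a coordinate vector, say the second. The density is nonconstant on a set of vertical circles of positive measure. Almost every such circle meets the support of $\partial_w\mu$ at least twice. So $\Gamma$ has degree at least two over the first coordinate. A general translate of $\cos2x_1$ then has two critical points on $\Gamma$ above each of four values of $x_1$. These have rank $8>2k$.

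This contradiction proves (9) and completes the proof of Theorem 3.1. ♣

## IV. Reconstruction from noisy samples

Suppose the readings are $Y_i=g(X_i)+W_i$ for $1\le i\le n$. The $W_i$ are i.i.d. and independent of the locations. Their law is known and has finite moments of all orders, as Gaussian noise does. With $M$ and $K$ as in Section III-A, the field is estimated as follows.

1. For $1\le k\le K$, find the polynomial $q_k$ with $\mathbb Eq_k(y+W_1)=y^k$. This is a triangular linear system.
2. Compute $\widehat M_k=\frac1n\sum_iq_k(Y_i)$.
3. Let $\widehat g$ be a measurable minimizer of $|M(h)-\widehat M|$ over $h\in V$.

A minimizer exists because $M_2$ is positive definite.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1(b), for generic $g$ there is a constant $C$, depending on $g$, $b$, $\mu$ and the noise law, such that for all $n\ge1$,*
$$\mathbb E\min_{\sigma\in\operatorname{Sym}(\mu)}\|\widehat g-g\circ\sigma\|_{L^2(\mathbb T)}^2\le\frac Cn.$$

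*Proof:* By Theorem 3.1, the fiber $\mathcal F=M^{-1}(M(g))$ is the compact orbit of $g$ under $\operatorname{Sym}(\mu)$. As in Lemma 3.2, for generic $g$ the map $M$ has maximal rank at every point of $\mathcal F$. The constant rank theorem gives
$$\operatorname{dist}(h,\mathcal F)\le C_1|M(h)-M(g)|$$
near $\mathcal F$. With a larger $C_1$, this holds on all of $V$, by compactness and the quadratic growth of $M_2$.

By minimality, $|M(\widehat g)-M(g)|\le2|\widehat M-M(g)|$. Finally, $\widehat M$ is an average of $n$ i.i.d. vectors with mean $M(g)$ and finite variance. ♣

This is the same order in $n$ as for linear regression with known locations.

## V. Conclusion

Location-unaware sampling was studied for arbitrary known sensor densities. For $b\ge2$ in every dimension, and for all $b\ge1$ in one dimension, a generic bandlimited field is determined exactly up to the symmetries of the density. This answers the question of [1] for generic fields, and Example 2.1 shows that the statement cannot hold for all fields.

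The exceptional set and the constant in Theorem 4.1 are not explicit, and no efficient algorithm is claimed. The case $b=1$ with $m\ge3$ remains open. For spread laws without a density in dimension $m\ge2$, only determination up to a rigid motion has been proved.
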